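# Universal essential stability in unified vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Density theorems for essentially stable vector optimization problems treat one preference relation at a time. We ask whether one small change of the objective can make a problem stable for every closed translation-invariant partial order, and we call the resulting problem universally stable. The feasible set is any fixed compact metric space $A$, the objective is continuous with values in a Banach space, and changes are measured in the uniform norm. We prove that universally stable problems are always dense, and that a generic problem is stable for all closed pointed convex cones at once. For $m$ real objectives, universal stability is generic if and only if $\dim(A_*\times A_*)<m$, where $A_*$ is the set of points having a neighbourhood of dimension at most $m-2$. On an $n$-dimensional convex body it is therefore generic exactly when $m\le n+1$ or $m\ge 2n+1$. For the values of $m$ in between, a generic problem on such a body is unstable for some preference relation.

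**Keywords** Vector optimization · Essential efficient solutions · Preference relations · Baire category · Covering dimension

**Mathematics Subject Classification** 90C29 · 90C31 · 54E52 · 54F45

## 1 Introduction

A solution is essential if all nearby problems have solutions close to it, and a problem is stable if all its solutions are essential. These ideas come from the work of Fort [5,6] and Kinoshita [9] on fixed points and semicontinuous correspondences. Yu [18] showed that most multiobjective problems, in the sense of Baire category, have only essential weakly efficient solutions. Efficient solutions are harder to treat, because their solution mapping need not be upper semicontinuous. Their essential stability was studied by Xiang and Zhou [16,17] and by Xiang and Yin [15]. Set-valued objectives are considered in [11,13], and Rocca [12] obtained density and genericity results for well-posedness at one efficient point.

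The work closest to ours is that of Kapoor and Lalitha [8]. They replaced the ordering cone by a general preference set $D$, which need not be convex, conic or solid, and they perturbed both the objective and the feasible set. They characterized essential solutions when $D$ is closed, contains a ray and induces a partial order. Their density result [8, Corollary 1] needs $D$ to have interior points, and it assumes upper semicontinuity of the efficient solution mapping on the whole space of problems.

In all these results the preference is fixed first, and the stable approximation is chosen afterwards. A modeller, however, often knows the criteria but not how a decision maker will compare them. For a unified theory it is natural to reverse the order. Can the objective be adjusted once, so that the problem is stable whichever preference is used? Baire's theorem gives no answer, since there are uncountably many preferences. An injective objective would suffice [8, Corollary 3], but with $n$ variables and $m\le 2n$ objectives the injective mappings are not dense, and for $m<n$ there are none.

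We answer the question for continuous objectives on an arbitrary compact metric feasible set $A$, with the uniform norm, and for all closed translation-invariant partial orders on a Banach space. There are three main results.

1. Every objective is a uniform limit of objectives that are stable for all these orders at once (Theorem 2).
2. A generic objective is stable for all closed pointed convex cones at once, including those with empty interior (Theorem 3).
3. With values in $\mathbb R^m$, a generic objective is stable for all these orders at once if and only if $\dim(A_*\times A_*)<m$. Here $A_*$ consists of the points with a neighbourhood of dimension at most $m-2$ (Theorem 5).

The feasible set is never altered to obtain stability, and upper semicontinuity of the solution mapping is not assumed. The stability obtained withstands simultaneous perturbation of the objective, the feasible set and the preference.

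The third result shows that the general preferences of [8] behave differently from cones. For a convex body in $\mathbb R^n$, universal stability is generic for small and for large $m$, while for $n+2\le m\le 2n$ it holds on a set that is dense but meagre. With at most three objectives it is generic on every compact metric space.

The positive results rest on hiding ties instead of removing them. We deform the objective so that the improving directions from a multiple value meet the image again. For the negative result we build a nonconvex preference, scale by scale, around a tie that remains visible. We use classical dimension theory [7] and the embedding theorem of [2,3,10,14]. The parameter count in Lemma 7 is a general position argument of the kind used in [1].

The paper has seven sections. Section 2 collects notation and known facts, and Sect. 3 introduces universal stability. Density is proved in Sect. 4 and the theorem on cones in Sect. 5. Section 6 contains the characterization, and Sect. 7 concludes.

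## 2 Preliminaries

Let $(X,d)$ be a metric space, $A\subseteq X$ a nonempty compact set and $Y\ne\{0\}$ a real Banach space. We write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. A *preference set* is a closed set $D\subseteq Y$ with
$$D+D\subseteq D,\qquad D\cap(-D)=\{0\}.$$
Put $y\preceq_D y'$ if $y'-y\in D$. These relations are exactly the closed translation-invariant partial orders on $Y$.

For $f:X\to Y$ we study
$$(\mathrm P)\qquad D\text{-}\min f(x)\quad\text{subject to } x\in A.$$
The *section* at $x\in A$ is
$$L(x)=\{z\in A\mid f(z)\preceq_D f(x)\}.$$
A point $x\in A$ is an *efficient solution* if $f$ is constant on $L(x)$. The set of efficient solutions is denoted by $E_D(A,f)$.

The mapping $f$ is *$D$-lower semicontinuous* if $\operatorname{dist}(f(x')-f(x),D)\to0$ as $x'\to x$, for every $x$. Replacing $D$ by $-D$ defines $D$-upper semicontinuity. Continuous mappings have both properties.

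**Lemma 1** *If $f$ is $D$-lower semicontinuous, then every section contains an efficient solution.*

Indeed, $L(x)$ is compact by [8, Lemma 1], so the problem restricted to it has an efficient solution by [8, Theorem 1]; see also [4]. By transitivity this solution is efficient in $A$.

The space $C(A,Y)$ of continuous mappings carries the supremum norm. A property is *generic* if it holds on a residual set, that is, outside a meagre set. For compact $F\subseteq A$, Tietze's theorem shows that restriction from $C(A,\mathbb R^m)$ to $C(F,\mathbb R^m)$ is an open surjection. Hence a generic property of mappings on $F$ holds for $f|_F$ when $f$ is generic on $A$.

We write $\dim$ for covering dimension, with $\dim\emptyset=-1$. A point $a$ is a *persistent value* of a continuous $\varphi:F\to\mathbb R^r$ if every continuous mapping uniformly close enough to $\varphi$ takes the value $a$. Such values are called stable in [7].

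**Lemma 2** *Let $F$ be a compact metric space.*

*(i) If $\dim F\le k$, then the mappings whose image lies in a finite union of affine subspaces of dimension at most $k$ are dense in $C(F,\mathbb R^m)$.*

*(ii) If $\dim F\ge r\ge1$ and $\Delta\subseteq\mathbb R^r$ is a closed ball, then some continuous $\varphi:F\to\Delta$ has every interior point of $\Delta$ as a persistent value.*

*(iii) A generic element of $C(F,\mathbb R^m)$ is injective if and only if $\dim(F\times F)<m$.*

*Proof* Part (i) is the usual approximation through the nerve of a fine cover [7, Chapter V]. Part (iii) is the theorem of Krasinkiewicz [10], Spież [14] and Dranišnikov, Repovš and Ščepin [2,3].

For (ii), some $\varphi_0:F\to\mathbb R^r$ has a persistent value by [7, Theorem VI.2]. Nearby values are also persistent, so after rescaling and translating we may assume that all points of $\Delta$ are persistent. Let $\varphi$ be $\varphi_0$ followed by the radial retraction onto $\Delta$. Let $a\in\operatorname{int}\Delta$ and let $\psi$ be close enough to $\varphi$. Then $\varphi_0+\psi-\varphi$ takes the value $a$ at some $z$. The point $\varphi_0(z)$ is close to $a$ and hence lies in $\Delta$. Thus $\varphi(z)=\varphi_0(z)$ and $\psi(z)=a$. □

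For an integer $r\ge0$, let
$$A^{(r)}=\{x\in A\mid \text{every neighbourhood of } x \text{ in } A \text{ has dimension at least } r\}.$$
This set is closed, and $A^{(0)}=A$. By the sum theorem [7], compact subsets of $A\setminus A^{(r)}$ have dimension at most $r-1$.

For closed $R\subseteq A$ and $l\in\mathbb N$, put
$$F_l(R)=\{x\in A\mid d(x,R)\ge1/l\},$$
with $F_l(\emptyset)=A$. Every compact subset of $A\setminus R$ lies in the interior of some $F_l(R)$. Interiors of subsets of $A$ are taken relative to $A$ unless stated otherwise.

Finally, the *perfect kernel* of a compact metric space is its largest closed subset without isolated points. Its complement is countable by the Cantor–Bendixson theorem.

## 3 Universal stability and hidden values

We begin with the sequential form of [8, Definition 1].

**Definition 1** Let $f:X\to Y$ be continuous. A point $\bar x\in E_D(A,f)$ is *essential* if $d(\bar x,E_D(A_k,f_k))\to0$ whenever nonempty compact sets $A_k$ converge to $A$ in the Hausdorff distance, and mappings $f_k$ that are both $D$-lower and $D$-upper semicontinuous converge to $f$ uniformly on $X$. The problem is *$D$-stable* if all its efficient solutions are essential.

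Each $f\in C(A,Y)$ extends continuously to $X$ by Dugundji's theorem. All assertions below, positive and negative, hold for every continuous extension, so we do not distinguish $f$ from its extensions.

**Definition 2** A mapping $f\in C(A,Y)$ is *universally stable* if the problem is $D$-stable for every preference set $D\subseteq Y$.

The next criterion is a variant of [8, Theorems 5 and 8], which extend results of [16]. We give a proof that also lets the preference vary. As usual, $\limsup D_k$ is the set of cluster points of sequences $d_k\in D_k$.

**Lemma 3** *Let $f$ be continuous and $\bar x\in E_D(A,f)$. Consider the condition*

(L) *every neighbourhood of $\bar x$ contains $L(x)$ for some $x\in A$.*

*(i) If $Y=\mathbb R^m$ and $0$ is not isolated in $D$, then $D$ contains a ray $\mathbb R_+q$ with $q\ne0$.*

*(ii) Suppose that (L) holds, or that $Y=\mathbb R^m$ and $0$ is isolated in $D$. Then $\bar x$ is essential. More strongly, $d(\bar x,E_{D_k}(A_k,f_k))\to0$ whenever $A_k\to A$ as above, $D_k$ are preference sets with $\limsup D_k\subseteq D$, and $D_k$-lower semicontinuous mappings $f_k$ converge uniformly to $f$.*

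*(iii) If $D$ contains a ray $\mathbb R_+q$ and (L) fails, then $\bar x$ is not essential.*

*Proof* Suppose that $Y=\mathbb R^m$, $\limsup D_k\subseteq D$, $d_k\in D_k\setminus\{0\}$ and $d_k\to0$. Along a subsequence, $d_k/\|d_k\|\to q$. Then $\lfloor t/\|d_k\|\rfloor d_k\to tq$ for each $t\ge0$, so $\mathbb R_+q\subseteq D$. Taking $D_k=D$ proves (i).

For (ii), assume that along a subsequence $E_{D_k}(A_k,f_k)$ misses an open set $U\ni\bar x$.

If (L) holds, choose $x$ with $L(x)\subseteq U$, and $x_k\in A_k$ with $x_k\to x$. Lemma 1 gives $z_k\in E_{D_k}(A_k,f_k)$ with $f_k(x_k)-f_k(z_k)\in D_k$. A subsequence of $(z_k)$ converges to some $z\in A\setminus U$. Then $f(x)-f(z)\in D$, contrary to $L(x)\subseteq U$.

In the other case, choose $x_k\in A_k$ with $x_k\to\bar x$. Eventually $x_k$ is not efficient, so $d_k=f_k(x_k)-f_k(z_k)\in D_k\setminus\{0\}$ for some $z_k\in A_k$. Along a subsequence, $z_k\to z\in A$ and $d_k\to f(\bar x)-f(z)\in D$. This limit is zero because $\bar x$ is efficient. By the first paragraph $D$ contains a ray, a contradiction.

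For (iii), let $U\ni\bar x$ be an open set containing no section. Choose a continuous $\chi:X\to[0,1]$ that vanishes outside $U$ and equals $1$ on a neighbourhood $V$ of $\bar x$. Put $g=f+\varepsilon\chi q$ with $\varepsilon>0$. For $x\in A\cap V$ there is $z\in L(x)\setminus U$, and
$$g(x)-g(z)=f(x)-f(z)+\varepsilon q\in D\setminus\{0\}.$$
Hence $E_D(A,g)\cap V=\emptyset$ for every $\varepsilon>0$. □

In particular, an efficient solution that is the only preimage of its value in $A$ is essential.

**Example 1** Let $A=\{1,2,3\}$, $f(1)=(0,0)$ and $f(2)=f(3)=(1,2)$. For $D=\mathbb R^2_+$ the only efficient solution is $1$, and the problem is stable. For $D=\{y\mid 0\le y_2\le y_1\}$ all three points are efficient, and neither $2$ nor $3$ is essential. Thus a tie that is harmless for one preference can be exposed by another.

**Definition 3** Let $f\in C(A,Y)$. A value $p\in f(A)$ is *multiple* if it has at least two preimages in $A$. It is *hidden* if $p+\mathbb R_{++}q$ meets $f(A)$ for every $q\ne0$.

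**Lemma 4** *If all multiple values of $f\in C(A,\mathbb R^m)$ are hidden, then $f$ is universally stable. Moreover, $f$ is injective on $E_D(A,f)$ whenever $0$ is not isolated in $D$.*

*Proof* If $0$ is isolated in $D$, use Lemma 3(ii). Otherwise $D$ contains a ray $\mathbb R_+q$. For efficient $\bar x$, the set $f(\bar x)-\mathbb R_{++}q$ misses $f(A)$. So $f(\bar x)$ is not multiple, and $L(\bar x)=\{\bar x\}$. □

In infinite dimensions, a standard embedding argument removes all ties.

**Theorem 1** *If $Y$ is infinite dimensional, then a generic $f\in C(A,Y)$ is injective, and hence universally stable.*

*Proof* For each $l$, the mappings that separate all pairs at distance at least $1/l$ form an open set. To approximate a given $f$, take a fine finite partition of unity $(\psi_i)$ whose supports have diameter less than $1/l$. Choose linearly independent vectors $y_i$, each close to the values of $f$ on the support of $\psi_i$. Then $\sum_i\psi_iy_i$ is close to $f$ and lies in that open set. Intersect over $l$ and apply Lemma 3(ii). □

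The substance of the question is therefore the case $Y=\mathbb R^m$.

## 4 Density of universally stable problems

In this section and the next we use maximum norms. Write $\mathbb R^m=\mathbb R^r\times\mathbb R^j$ with $r\ge0$ and $j\ge1$, and split mappings accordingly as $g=(g',g'')$.

Given $(c,h)\in\mathbb R^r\times\mathbb R^j$ and $\rho>0$, let $\Delta\subseteq\mathbb R^r$ be the closed ball with centre $c$ and radius $\rho$. We call $\Pi=\Delta\times\{h\}$ a *plate*, and
$$\Omega=\{(u,v)\mid h-v\in\mathbb R^j_{++},\ |u-c|+|h-v|<\rho\}$$
its *shade*. The shade is open and convex, and its closure contains $(c,h)$.

Let $\mathcal L$ be the compact set of linear mappings $\Lambda:\mathbb R^j\to\mathbb R^r$ of norm at most one, and put
$$\Gamma_\Lambda=\{(\Lambda v,v)\mid v\in\mathbb R^j_{++}\}.$$
For $y=(u,v)\in\Omega$ and $\Lambda\in\mathcal L$ we have
$$u+\Lambda(h-v)\in\operatorname{int}\Delta,\quad\text{and hence}\quad (y+\Gamma_\Lambda)\cap\Pi\ne\emptyset.\tag{1}$$

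The following lemma attaches finitely many disjoint plates to the image, in such a way that the relevant ties fall in their shades.

**Lemma 5** *Let $R\ne\emptyset$ and $F$ be disjoint compact subsets of $A$ with $\dim F<r$, and let $N\subseteq R$ be closed and nowhere dense in $R$. Let $f\in C(A,\mathbb R^m)$ and $\varepsilon,\eta>0$. For $g\in C(A,\mathbb R^m)$ put*
$$T(g)=\{g(x)\mid x\in R,\ g(x)=g(x')\text{ for some }x'\in R\cup F\text{ with }d(x,x')\ge\eta\}.$$
*There are finitely many plates $\Pi_i=\Delta_i\times\{h_i\}$ with shades $\Omega_i$, and disjoint open subsets $G_i$ of $A$ meeting $R$, with the following property. For all compact $B_i\subseteq G_i$ and continuous $\varphi_i:B_i\to\Delta_i$, there is $g\in C(A,\mathbb R^m)$ such that*

*(i) $\|g-f\|\le9\varepsilon$, $g=f$ on $N$, and $g=(\varphi_i,h_i)$ on $B_i$;*

*(ii) $T(g)\subseteq\bigcup_i\Omega_i$.*

*Proof* Choose finitely many distinct $x_i\in R\setminus N$ such that the open $\varepsilon$-balls about the points $f(x_i)=(c_i,v_i)$ cover $f(R)$. With $e=(1,\dots,1)\in\mathbb R^j$, choose pairwise distinct $h_i$ satisfying
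$$|h_i-v_i-3\varepsilon e|<\varepsilon.$$
Let $\Pi_i$ be the plate with centre $(c_i,h_i)$ and radius $7\varepsilon$. These plates are disjoint. If $|(u,v)-f(x_i)|<\varepsilon$, then all coordinates of $h_i-v$ lie in $(\varepsilon,5\varepsilon)$, so $(u,v)\in\Omega_i$.

Choose disjoint open sets $G_i\ni x_i$ of diameter less than $\eta$, missing $N\cup F$, on which $|f-f(x_i)|<\varepsilon$. Then
$$f(R)\subseteq\bigcup_i\Omega_i,\qquad f(G_i)\subseteq\Omega_i.$$

Let $B_i$ and $\varphi_i$ be given. Extend $\varphi_i$ to a continuous mapping $A\to\Delta_i$. Take a continuous $\tau_i:A\to[0,2]$ that equals $2$ on $B_i$ and vanishes outside $G_i$. Put $g_0=f$ outside $\bigcup_iG_i$, and on $G_i$ put
$$g_0=\begin{cases}(1-\tau_i)f+\tau_i\,(c_i,h_i),&\text{if }\tau_i\le1,\\[2pt] \big((2-\tau_i)c_i+(\tau_i-1)\varphi_i,\ h_i\big),&\text{if }\tau_i\ge1.\end{cases}$$
Then $g_0$ is continuous and $\|g_0-f\|\le8\varepsilon$. If $x\in G_i$ and $\tau_i(x)<1$, convexity gives $g_0(x)\in\Omega_i$. Hence, for $x\in R$,
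$$g_0(x)\notin\bigcup_i\Omega_i\quad\Longrightarrow\quad x\in G_i\text{ and }g_0(x)\in\Pi_i\text{ for some }i.\tag{2}$$

We next move $f(F)$ off the plates. If $F\ne\emptyset$, then $r\ge1$. Since $\dim F<r$, Lemma 2(i) and a small translation give a continuous $\psi:F\to\mathbb R^r$ with $|\psi-f'|\le\varepsilon$ that omits every $c_i$. Take continuous $\chi_i:\mathbb R^j\to[0,1]$ with disjoint supports and $\chi_i(h_i)=1$. On $F$ define
$$g_1=\Big(\psi+\sum_i\chi_i(f'')\,\max\{8\varepsilon-|\psi-c_i|,0\}\,\frac{\psi-c_i}{|\psi-c_i|},\ f''\Big).$$
Then $|g_1-f|\le9\varepsilon$. If $g_1''(x)=h_i$, then $|g_1'(x)-c_i|\ge8\varepsilon$. So $g_1(F)$ misses all the plates.

By Tietze's theorem there is $g$ with $\|g-f\|\le9\varepsilon$ that equals $g_0$ on $R\cup\bigcup_iB_i$ and $g_1$ on $F$. It satisfies (i).

Suppose that $x\in R$, $x'\in R\cup F$ and $g(x)=g(x')\notin\bigcup_i\Omega_i$. By (2), $x\in G_i$ and $g(x)\in\Pi_i$ for some $i$. Thus $x'\notin F$. Applying (2) to $x'$ and using the disjointness of the plates, we get $x'\in G_i$. Hence $d(x,x')<\eta$, which proves (ii). □

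By compactness, if $g_k\to g$ and $y_k\in T(g_k)$, then a subsequence of $(y_k)$ converges to a point of $T(g)$. In particular, (ii) survives small perturbations of $g$.

**Theorem 2** *For every compact metric $A$ and every Banach space $Y$, the universally stable mappings are dense in $C(A,Y)$. If $Y=\mathbb R^m$, then the mappings all of whose multiple values are hidden are dense.*

*Proof* By Theorem 1 and Lemma 4, it suffices to prove the second assertion. Let $f_0\in C(A,\mathbb R^m)$ and $\delta_0>0$. Let $P$ be the perfect kernel of $A$. On a countable compact space a generic mapping is injective, because separating a given pair of points is an open dense condition. We may therefore assume $P\ne\emptyset$.

If $m=1$, only the minimum and the maximum value fail to be hidden. Adding a small multiple of $d(\cdot,\bar x)$, with $\bar x$ a minimizer, shows that the open set of functions whose minimizers form a set of diameter less than $1/l$ is dense. The same holds for maximizers. So both extrema are generically attained only once.

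Let $m\ge2$, and take $r=m-1$ and $j=1$. Put $F_l=F_l(P)$. These sets are countable, so $\dim F_l<r$. Let $(M_l)$ be a sequence of signed permutation matrices in which each such matrix occurs infinitely often.

We construct mappings $f_l$, numbers $\delta_l\downarrow0$, and closed sets $\emptyset=N_0\subseteq N_1\subseteq\cdots$ that are nowhere dense in $P$. The sets
$$\mathcal F_l=\{g\mid \|g-f_l\|\le\delta_l,\ g=f_l\text{ on }N_l\}$$
will decrease. For $l\ge1$, each $g\in\mathcal F_l$ will satisfy
$$\big(g(x)+M_l^{-1}\Gamma_\Lambda\big)\cap g(A)\ne\emptyset\quad\text{for all }\Lambda\in\mathcal L,\tag{3}$$
whenever $x,x'\in P\cup F_l$, $d(x,x')\ge1/l$ and $g(x)=g(x')$.

Since $M_l$ is an isometry, we may describe step $l$ in coordinates in which it is the identity. Apply Lemma 5 to $f_{l-1}$ with $R=P$, $F=F_l$, $N=N_{l-1}$, $\eta=1/l$ and $9\varepsilon<\delta_{l-1}$. Each $G_i\cap P$ contains a Cantor set. Passing to a nowhere dense Cantor subset of it, we obtain a Cantor set $B_i\subseteq G_i\cap P$ that is nowhere dense in $P$. Choose $\varphi_i:B_i\to\Delta_i$ continuous and surjective, and put $N_l=N_{l-1}\cup\bigcup_iB_i$.

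Perturb the mapping supplied by the lemma, without changing it on $P$, so that it becomes injective on $F_l$. Call the result $f_l$. If the perturbation is small enough, then $\|f_l-f_{l-1}\|<\delta_{l-1}$ and Lemma 5(ii) still holds.

Now every value that $f_l$ takes at two points of $P\cup F_l$ at distance at least $1/l$ lies in the open set $\bigcup_i\Omega_i$. By compactness this remains true for all $g$ with $\|g-f_l\|\le\delta_l$, if $\delta_l$ is small. Take also $\delta_l<\delta_{l-1}/2$ small enough that $\mathcal F_l\subseteq\mathcal F_{l-1}$. Each $g\in\mathcal F_l$ has $g(B_i)=\Pi_i$, so (3) follows from (1).

By completeness there is $g\in\bigcap_l\mathcal F_l$, and $\|g-f_0\|\le\delta_0$. Let $g(x)=g(x')$ with $x\ne x'$, and let $q\ne0$. Some signed permutation matrix $M$ makes the last coordinate of $Mq$ equal to $|q|$. Then $\mathbb R_{++}q=M^{-1}\Gamma_\Lambda$ for some $\Lambda\in\mathcal L$. Applying (3) with a large $l$ for which $M_l=M$ shows that $g(x)+\mathbb R_{++}q$ meets $g(A)$. □

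## 5 Generic stability for all ordering cones

The plates in the last proof are images of Cantor sets, and a small perturbation can destroy them. Where $A$ has large enough dimension, they can be made persistent. The dimension of a convex cone means the dimension of its linear span.

**Lemma 6** *Let $0\le r\le m-1$. A generic $f\in C(A,\mathbb R^m)$ has the following property. If $x\in A^{(r)}$, the value $f(x)$ is multiple, and $K$ is a convex cone of dimension at least $m-r$, then $f(x)+(K\setminus\{0\})$ meets $f(A)$.*

*Proof* Put $j=m-r$ and $R=A^{(r)}$, which we may assume nonempty. Fix $l$, and define $T(g)$ as in Lemma 5 with $F=F_l(R)$ and $\eta=1/l$. Let
$$\mathcal G_l=\{g\mid (y+\Gamma_\Lambda)\cap g(A)\ne\emptyset\text{ for all }y\in T(g),\ \Lambda\in\mathcal L\}.$$
We claim that $\mathcal G_l$ has dense interior.

Apply Lemma 5 to any $f$ and $\varepsilon$, with $N=\emptyset$. Let $B_i\subseteq G_i$ be a compact neighbourhood of a point of $R$, so that $\dim B_i\ge r$. Choose $\varphi_i$ by Lemma 2(ii). If $r=0$, take the constant mapping, whose value is trivially persistent. We show that the resulting $g$ is interior to $\mathcal G_l$.

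Otherwise there are $g_k\to g$, $y_k=(u_k,v_k)\in T(g_k)$ and $\Lambda_k\in\mathcal L$ such that $y_k+\Gamma_{\Lambda_k}$ misses $g_k(A)$. Along a subsequence, $\Lambda_k\to\Lambda$ and $y_k\to(u,v)\in\Omega_i$ for some $i$. By (1), the point $a=u+\Lambda(h_i-v)$ is interior to $\Delta_i$. On $B_i$, the mappings
$$\psi_k=g_k'-u_k-\Lambda_k(g_k''-v_k)+a$$
converge uniformly to $\varphi_i$. So for large $k$ there is $z_k\in B_i$ with $\psi_k(z_k)=a$. Also $g_k''(z_k)-v_k\to h_i-v\in\mathbb R^j_{++}$. Hence $g_k(z_k)\in y_k+\Gamma_{\Lambda_k}$ for large $k$. This contradiction proves the claim.

A generic $f$ therefore satisfies $Mf\in\mathcal G_l$ for all $l$ and all invertible rational matrices $M$. If $x\in R$ and $f(x)$ is multiple, then $Mf(x)\in T(Mf)$ for large $l$. It remains to find $M$ and $\Lambda\in\mathcal L$ with $M^{-1}\Gamma_\Lambda\subseteq K\setminus\{0\}$.

There is a $j$-dimensional subspace $W$ with a basis $w_1,\dots,w_j$ in the interior of $K\cap W$ relative to $W$. Choose an invertible $M_0$ with $M_0w_s=(0,e_s)$, where $(e_s)$ is the standard basis of $\mathbb R^j$. For rational $M$ close to $M_0$, we have $MW=\{(\Lambda v,v)\mid v\in\mathbb R^j\}$ with $\Lambda$ small. The vectors $M^{-1}(\Lambda e_s,e_s)\in W$ are close to $w_s$, so they belong to $K$. This gives the required inclusion. □

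On the remaining part of $A$ we use general position.

**Lemma 7** *Let $F\subseteq A$ be compact.*

*(i) Let $j\ge1$ and $\dim F\le m-j-1$. Let $V$ be open in $F$ and let $Q\subseteq V$ be infinite. For generic $f$,*
$$f(Q)\not\subseteq\lambda f(F\setminus V)+w+W\tag{4}$$
*for all $\lambda\in\mathbb R$, $w\in\mathbb R^m$ and $j$-dimensional subspaces $W$.*

*(ii) If $\dim F\le m-1$ and $x\in F$, then $f(x)\notin f(F\setminus\{x\})$ for generic $f$.*

*(iii) If $\dim F\le m-2$, then $f(F)$ has zero $(m-1)$-dimensional Hausdorff measure for generic $f$.*

*Proof* (i) We may assume $V\ne F$. Let $\mathcal B_l$ be the set of $f$ for which (4) fails with some $|\lambda|\le l$, $|w|\le l$ and $W$. It is closed, since $F\setminus V$ and the set of these parameters are compact. We show that its complement is dense.

By Lemma 2(i), we may start from an $f$ such that $f(F)$ lies in a finite union $\Sigma$ of affine subspaces of dimension at most $m-j-1$. Take $\nu>1+m+jm$. Consider the tuples $(y_1,\dots,y_\nu)$ whose entries all lie in one set of the form
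$$\lambda\Sigma+w+\operatorname{span}\{w_1,\dots,w_j\}.$$
They form a finite union of polynomial images of spaces of dimension at most
$$1+m+jm+\nu(m-1)<\nu m,$$
and hence a null set. Choose distinct $z_1,\dots,z_\nu\in Q$. An arbitrarily small perturbation vanishing on $F\setminus V$ moves $(f(z_1),\dots,f(z_\nu))$ out of this null set. The perturbed mapping is outside $\mathcal B_l$.

(ii) The condition that $f(x)\ne f(z)$ for all $z\in F$ with $d(x,z)\ge1/l$ is open. It is dense, because Lemma 2(i) lets us make $f(F)$ nowhere dense and then move $f(x)$ by a perturbation supported near $x$.

(iii) Consider the condition that $f(F)$ has a finite cover by open sets $O_i$ with $\sum_i(\operatorname{diam}O_i)^{m-1}<1/l$. It is open, and it is dense by Lemma 2(i). □

**Theorem 3** *For every compact metric $A$ and every Banach space $Y$, a generic $f\in C(A,Y)$ is $D$-stable for all closed pointed convex cones $D\subseteq Y$ simultaneously.*

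*Proof* By Theorem 1 we may assume $Y=\mathbb R^m$. Fix a countable base of $A$. Let $f$ satisfy Lemma 6 for all $r$. For each $1\le j\le m-1$ and each $F=F_l(A^{(m-j)})$, let it also satisfy:

- Lemma 7(i) with $Q=V$, for all infinite basic sets $V\subseteq F$;
- Lemma 7(ii), for all isolated points of $A$ lying in $F$.

These are countably many generic conditions, and none of them refers to a particular cone.

Let $D$ be a closed pointed convex cone with span $W$ of dimension $j$. The case $j=0$ is covered by Lemma 3(ii), so assume $j\ge1$. Let $\bar x\in E_D(A,f)$. Then $L(\bar x)$ is the set of preimages of $f(\bar x)$.

If $L(\bar x)$ meets $A^{(m-j)}$, then Lemma 6 with $K=-D$ shows that $f(\bar x)$ is not multiple. So $\bar x$ is essential.

Otherwise $j<m$, and $L(\bar x)\subseteq\operatorname{int}F$ for some $F=F_l(A^{(m-j)})$. If $\bar x$ is isolated, then $L(\bar x)=\{\bar x\}$ by Lemma 7(ii), and again $\bar x$ is essential.

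Suppose that $\bar x$ is not isolated, and let $U$ be a neighbourhood of it. Since $A$ is compact and $D$ is closed, $L(x)\subseteq F$ for all $x$ near $\bar x$. Choose a basic set $V$ with $\bar x\in V\subseteq U\cap F$ on which this holds. The set $V$ is infinite, so (4) gives $x\in V$ with $f(x)\notin f(F\setminus V)+W$. Every $z\in L(x)$ lies in $F$ and satisfies $f(x)\in f(z)+W$. Hence $L(x)\subseteq V\subseteq U$. Thus (L) holds, and $\bar x$ is essential. □

## 6 Characterization of generic universal stability

We now show that a nonconvex preference can exploit a tie that no cone can. In this section we use the Euclidean norm. For a unit vector $q$ and $\theta>0$, put
$$W=\mathbb Rq,\qquad C_\theta=\{tq+u\mid t\ge0,\ u\perp q,\ |u|\le\theta t\}.$$
In the next lemma, $H$ is the set of improvements. It leaves the point $0$ undominated in $Z$, while all other nearby points of $Z_1$ become dominated.

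**Lemma 8** *Let $Z_1\subseteq Z\subseteq\mathbb R^m$ be compact with $0\in Z_1$, and put $\widehat Z=Z+W$. Let $\Theta$ be a locally compact metric space and let $\beta:\Theta\to Z$ be continuous. Suppose that*

*(a) $Z\cap W=\{0\}$;*

*(b) $\beta(\Theta)$ meets $\operatorname{int}C_\theta$ for every $\theta>0$;*

*(c) for all $w\notin W$ and all integers $i\ge2$, the closed sets*
$$\{z\mid\beta(z)+w\in\widehat Z\},\qquad\{z\mid i\beta(z)\in\widehat Z\},\qquad\{z\mid\beta(z)\in Z_1+W\}$$
*are nowhere dense in $\Theta$.*

*Then for every $\theta_1>0$ there are a preference set $H\subseteq C_{\theta_1}$ and $\varepsilon_1>0$ such that $\mathbb R_{++}q\subseteq\operatorname{int}H$, $H\cap Z=\{0\}$, and*
$$\big(y+(H\setminus\{0\})\big)\cap Z\ne\emptyset\quad\text{for all }y\in Z_1\text{ with }0<|y|\le\varepsilon_1.\tag{5}$$

*Proof* We use two observations.

(O1) The sum of two closed subsets of $C_{\theta_1}$ is closed. If $S\subseteq C_{\theta_1}$ is closed and misses $\widehat Z$, then $S+C_\theta$ misses $Z$ for small $\theta$. Both statements follow by taking convergent subsequences, since bounded sums of two elements of $C_{\theta_1}$ have bounded summands.

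(O2) Let $b\notin W$, and suppose that $w+ib\notin\widehat Z$ for all integers $i\ge i_0$. Then the same holds for all pairs in a neighbourhood of $(w,b)$. Indeed, $\widehat Z$ is closed and lies within bounded distance of $W$, so only finitely many $i$ matter near $(w,b)$.

We construct numbers $\theta_k\downarrow0$ and $\varepsilon_k\downarrow0$, closed balls $B_k\subseteq C_{\theta_k}\setminus W$ with centres $b_k\in\beta(\Theta)$ and radii $2\varepsilon_k$, and compact sets $K_k\subseteq B_k$. Writing $iB=\{ib\mid b\in B\}$, we require
$$\Big(\bigcup_{i\ge2}iB_k+C_{\theta_{k+1}}\Big)\cap Z=\emptyset,\tag{6}$$
$$\Big(K_k+\bigcup_{i\ge0}iB_{k+1}+C_{\theta_{k+2}}\Big)\cap Z=\emptyset,\tag{7}$$
$$(y+K_k)\cap Z\ne\emptyset\quad\text{for all }y\in Z_1\text{ with }\varepsilon_{k+1}\le|y|\le\varepsilon_k.\tag{8}$$
At step $k$ the number $\theta_k$ is known. We choose $b_k$, $\varepsilon_k$, $K_{k-1}$ (if $k\ge2$) and $\theta_{k+1}$, in this order.

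*Choice of $b_k$.* By (b), (c) and Baire's theorem, there is $b_k\in\beta(\Theta)\cap\operatorname{int}C_{\theta_k}$ with $b_k\notin Z_1+W$ and $ib_k\notin\widehat Z$ for all $i\ge2$. In particular,
$$ib_k-y\notin W\quad\text{for all }i\ge1,\ y\in Z_1.\tag{9}$$

*Choice of $\varepsilon_k$.* By (O2), every small enough $\varepsilon_k$ gives $B_k\subseteq C_{\theta_k}\setminus W$ and $iB_k\cap\widehat Z=\emptyset$ for all $i\ge2$. For $k\ge2$ we require $\varepsilon_k<\varepsilon_{k-1}/2$ and one further condition. Put
$$O=\{z\in\Theta\mid|\beta(z)-b_{k-1}|<\varepsilon_{k-1}\},\qquad Z'=\{y\in Z_1\mid|y|\le\varepsilon_{k-1}\}.$$
The set $O$ is open and nonempty. Let $y\in Z'$. By (9), (c) and Baire's theorem, some $z\in O$ satisfies $\beta(z)-y+ib_k\notin\widehat Z$ for all $i\ge1$. By (O2), this persists on a neighbourhood of $(z,y,b_k)$.

Cover the compact set $Z'$ by finitely many of the resulting neighbourhoods of points $y$. We can then fix $\varepsilon_k$ so small that each $y\in Z'$ has a nonempty open set $O_y\subseteq O$ with
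$$\big(\beta(z)-y'+iB_k\big)\cap\widehat Z=\emptyset\tag{10}$$
for all $z\in O_y$, all $i\ge1$ and all $y'$ in a neighbourhood of $y$.

*Choice of $K_{k-1}$.* Let $Z''=\{y\in Z'\mid|y|\ge\varepsilon_k\}$ and $y\in Z''$. By (a), $y\notin W$. So (c) gives $z\in O_y$ with $\beta(z)-y\notin\widehat Z$. For this $z$ and all $y'$ near $y$, relation (10) holds also for $i=0$.

By compactness, $Z''$ is a finite union of compact sets $Z_s''$, each with a point $z_s\in O$ such that (10) holds for $z=z_s$, all $y'\in Z_s''$ and all $i\ge0$. Put
$$K_{k-1}=\bigcup_s\big(\beta(z_s)-Z_s''\big),$$
which is empty if $Z''$ is empty. Then $K_{k-1}\subseteq B_{k-1}$, condition (8) holds with index $k-1$, and $K_{k-1}+\bigcup_{i\ge0}iB_k$ misses $\widehat Z$.

*Choice of $\theta_{k+1}$.* The sets $\bigcup_{i\ge2}iB_k$ and, for $k\ge2$, $K_{k-1}+\bigcup_{i\ge0}iB_k$ are closed subsets of $C_{\theta_1}$ that miss $\widehat Z$. By (O1), some $\theta_{k+1}<\theta_k/2$ gives (6) with index $k$ and, for $k\ge2$, (7) with index $k-1$. This completes the induction.

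Let $H_0$ be the closure of the additive semigroup generated by $\mathbb R_+q$ and all the sets $K_k$. It is a closed semigroup in $C_{\theta_1}$, and by (8) it satisfies (5).

We check that $H_0\cap Z=\{0\}$. Let $S_k$ be the union of the two sets in large parentheses in (6) and (7). It is closed, lies in $C_{\theta_k}$ and misses $Z$. Consider a finite sum of generators, not all taken from $\mathbb R_+q$, and let $k$ be the least index for which a summand is taken from $K_k$. If at least two summands are taken from $K_k$, the sum lies in the set in (6), because $B_k$ is convex. If exactly one is, the sum lies in the set in (7). Taking closures, we obtain
$$H_0\subseteq S_1\cup\dots\cup S_{k-1}\cup C_{\theta_k}\quad\text{for every }k.$$
Hence $H_0\cap Z\subseteq\bigcap_kC_{\theta_k}\cap Z=\{0\}$ by (a).

It remains to add interior points. For $t>0$, the closed set $H_0+[t,\infty)q$ lies in $H_0\setminus\{0\}$. Its distance $\gamma(t)$ from $Z$ is therefore positive, and $\gamma$ is nondecreasing. Choose $0<\kappa\le\theta_1$ with $\kappa\max_{y\in Z}|y|<1$, and put
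$$\omega(t)=\kappa\int_0^t\min\{\gamma(s),1\}\,ds,\qquad J=\{tq+u\mid t\ge0,\ u\perp q,\ |u|\le\omega(t)\}.$$
The function $\omega$ is convex and vanishes at $0$, so it is superadditive. Thus $J$ is a closed semigroup in $C_{\theta_1}$, with $\mathbb R_{++}q\subseteq\operatorname{int}J$. By (O1), $H=H_0+J$ is a closed semigroup in the pointed cone $C_{\theta_1}$, so it is a preference set. It contains $H_0$ and $J$.

Suppose that $y_0+tq+u\in Z$ with $y_0\in H_0$, $tq+u\in J$ and $t>0$. Then $\kappa t<1$, and $\gamma(t)\le|u|\le\kappa t\gamma(t)<\gamma(t)$, which is impossible. Hence $H\cap Z=\{0\}$. □

We apply the lemma to a generic objective. The subscript $m$ below denotes the last coordinate.

**Theorem 4** *Let $F\subseteq A$ be compact with $\dim F\le m-2$. A generic $f\in C(A,\mathbb R^m)$ has the following property. Suppose that $x\ne x'$ lie in $\operatorname{int}F$, that $f(x)=f(x')=p$, and that $f(z)_m<p_m$ for all $z\in A\setminus F$. Then there is a preference set $D$, with $\mathbb R_{++}q_0\subseteq\operatorname{int}D$ for some $q_0\ne0$, for which $x$ and $x'$ are efficient and at least one of them is not essential.*

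*Proof* Let $P$ be the perfect kernel of $F$, and fix a countable base of $F$. We impose the following generic conditions on $f$:

- Lemma 7(i) with $j=1$ and $Q=V\cap P$, for every basic set $V$ meeting $P$;
- Lemma 7(ii) at each point of the countable set $F\setminus P$;
- Lemma 7(iii);
- Lemma 6 with $r=0$ for the restriction $f|_P$, if $P\ne\emptyset$.

Let $x$, $x'$ and $p$ be as in the statement. By the second condition, $x,x'\in P$. Put $\beta=f-p$ and $Z=\beta(F)$.

Radial projection is locally Lipschitz away from the origin. By the third condition, the vectors $\pm y/|y|$ with $y\in Z\setminus\{0\}$ form a null subset of the unit sphere. So there is a unit vector $q$ with $q_m>0$ such that $W=\mathbb Rq$ satisfies $Z\cap W=\{0\}$.

By the fourth condition, there are $z_k\in P$ with $\beta(z_k)\in C_{1/k}\setminus\{0\}$. A subsequence converges to some $x_2\in P$. Then $\beta(x_2)\in Z\cap W$, so $f(x_2)=p$. Choose $x_1\in\{x,x'\}$ different from $x_2$, and a compact neighbourhood $U\subseteq F$ of $x_1$ in $A$ with $x_2\notin U$. Put
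$$Z_1=\beta(U),\qquad\Theta=P\setminus U.$$
Hypotheses (a) and (b) of Lemma 8 hold.

We verify (c). Suppose that one of its three sets contains a nonempty open subset of $\Theta$. Then it contains $V\cap P$ for some basic set $V$ that meets $P$ and misses $U$.

For the third set, this gives $f(V\cap P)\subseteq f(F\setminus V)+W$, contrary to (4).

For the first two sets, write $\sigma(y)=y+w$ and $\sigma(y)=iy$, respectively. There is $z_0\in V\cap P$ with $\sigma(\beta(z_0))-\beta(z_0)\notin W$. In the first case this holds because $w\notin W$. In the second it holds because (4) with $\lambda=0$ gives $\beta(V\cap P)\not\subseteq W$. Replace $V$ by a smaller basic neighbourhood of $z_0$ such that $\sigma(\beta(z))-\beta(z')\notin W$ for all $z,z'\in V$. Then
$$\sigma(\beta(V\cap P))\subseteq\beta(F\setminus V)+W.$$
This contradicts (4) with $\lambda=1$ or $\lambda=1/i$. So (c) holds.

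Choose $\theta_1$ such that all points of $C_{\theta_1}$ have nonnegative last coordinate. Take $H$ and $\varepsilon_1$ from Lemma 8, and put $D=-H$ and $q_0=-q$.

If $z\in A$ and $f(z)\preceq_Dp$, then $f(z)-p\in H$. Thus $f(z)_m\ge p_m$, so $z\in F$, and $f(z)=p$ because $H\cap Z=\{0\}$. Hence all preimages of $p$ are efficient.

The set $U'=\{z\in U\mid|f(z)-p|\le\varepsilon_1\}$ is a neighbourhood of $x_1$ in $A$. By (5), every efficient solution in $U'$ has value $p$. A section contained in $U'$ would contain such a solution by Lemma 1. It would then contain $x_2$, which is not in $U$. So (L) fails at $x_1$, and $x_1$ is not essential by Lemma 3(iii). □

We can now give the characterization. Put
$$A_*=A\setminus A^{(m-1)},$$
the open set of points having a neighbourhood in $A$ of dimension at most $m-2$.

**Theorem 5** *For a compact metric space $A$ and $m\ge1$, the following are equivalent.*

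*(i) A generic $f\in C(A,\mathbb R^m)$ is universally stable.*

*(ii) $\dim(A_*\times A_*)<m$.*

*(iii) All multiple values of a generic $f\in C(A,\mathbb R^m)$ are hidden.*

*Proof* Write $F_l=F_l(A^{(m-1)})$. These compact sets increase to $A_*$ and have dimension at most $m-2$.

Assume (ii). By Lemma 2(iii), a generic $f$ is injective on each $F_l$, and hence on $A_*$. So every multiple value has a preimage in $A^{(m-1)}$. Lemma 6 with $r=m-1$, applied to rays, gives (iii). By Lemma 4, (iii) implies (i).

Suppose that (ii) fails. By the countable sum theorem, $\dim(F_l\times F_l)\ge m$ for some $l$. By Lemma 2(iii), the noninjective mappings form a nonmeagre subset of $C(F_l,\mathbb R^m)$. This subset is a countable union of closed sets of the form
$$\{f\mid f(Q_1)\cap f(Q_2)\ne\emptyset\},$$
where $Q_1,Q_2\subseteq F_l$ are disjoint and compact. One of them has interior points. So there is an open ball $\mathcal O\subseteq C(A,\mathbb R^m)$ none of whose elements is injective on $F_l$.

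Put $F=F_{l+1}$, so that $F_l\subseteq\operatorname{int}F$. Choose a continuous $\chi:A\to[0,1]$ that equals $1$ on $F_l$ and vanishes outside $F$. Take $t>2\sup_{f\in\mathcal O}\|f\|$, and consider the ball
$$\mathcal O'=\mathcal O+t\chi\,(0,\dots,0,1).$$
Each $f\in\mathcal O'$ takes some value $p$ at two points of $F_l$, and $f(z)_m<p_m$ for all $z\in A\setminus F$. By Theorem 4, the universally stable mappings are meagre in $\mathcal O'$. Hence (i) fails. □

**Corollary 1** *Let $n\ge1$, and let $A\subseteq\mathbb R^n$ be the closure of a nonempty bounded open set.*

*(i) If $m\le n+1$ or $m\ge2n+1$, then the universally stable mappings are residual in $C(A,\mathbb R^m)$.*

*(ii) If $n+2\le m\le2n$, then they are dense and meagre.*

*Proof* Every nonempty open subset of $A$ has dimension $n$. So $A_*=\emptyset$ if $m\le n+1$, and $A_*=A$ otherwise. Since $\dim(A\times A)=2n$, part (i) follows from Theorem 5.

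In (ii), density follows from Theorem 2. By Theorem 4 with $F=A$, it remains to show that the noninjective mappings contain a dense open set.

Given $f$, choose disjoint cubes $Q_1,Q_2\subseteq A$ of dimensions $n$ and $m-n\le n$, so small and so close together that $f$ is nearly equal to one vector $p$ on both. Redefine $f$ there to map them by affine bijections onto small cubes centred at $p$ and parallel to complementary coordinate subspaces. By Tietze's theorem this extends to a small perturbation $g$ of $f$. The mapping $(x,x')\mapsto g(x)-g(x')$ is an affine bijection of $Q_1\times Q_2$ onto a neighbourhood of $0$. By Brouwer's theorem, $0$ is a persistent value of it. So no mapping near $g$ is injective. □

**Corollary 2** *Universal stability is generic in $C(A,\mathbb R^m)$ for every compact metric $A$ if and only if $m\le3$.*

*Proof* If $A_*\ne\emptyset$, then $\dim(A_*\times A_*)\le2(m-2)$, which is less than $m$ for $m\le3$. For $m\ge4$, apply Corollary 1(ii) to $A=[0,1]^{m-2}$. □

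**Example 2** On the square $[0,1]^2$, universal stability is generic for every number of objectives except four. On the cube $[0,1]^3$ the exceptions are five and six.

**Remark 1** The failure in Corollary 1(ii) comes entirely from the order of the quantifiers. For one fixed preference set $D\subseteq\mathbb R^m$, a generic problem is $D$-stable. To see this we may assume $\mathbb R_+q\subseteq D$ for some $q\ne0$, by Lemma 3. For a basic open set $V\subseteq A$, the mappings having a section inside $V$ form an open set $\mathcal U_V$. If $\bar x\in E_D(A,f)\cap V$, then the familiar perturbation $f+\varepsilon d(\cdot,\bar x)q$, used for instance in [12, Theorem 4.1], has section $\{\bar x\}$ at $\bar x$. So $f$ lies in the closure of $\mathcal U_V$. Outside the nowhere dense boundaries of the countably many sets $\mathcal U_V$, condition (L) therefore holds at every efficient solution. In Corollary 1(ii), each preference thus destabilizes only a meagre set of problems, while the union of these sets is residual.

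## 7 Conclusion

A continuous vector optimization problem on a compact metric space can be stabilized before the preference is known. One uniformly small change of the objective makes every efficient solution essential for every closed translation-invariant partial order. By Lemma 3(ii), these solutions also withstand perturbation of the preference itself. For closed pointed convex cones this simultaneous stability is generic. For general preference sets in $\mathbb R^m$ it is generic exactly when $\dim(A_*\times A_*)<m$. The preferences responsible for failure can be chosen to satisfy all the conditions placed on $D$ in the theorems of [8].

Our results concern the uniform topology, and the objectives constructed need not be smooth. We leave open for which dimensions universal stability is dense or generic among $C^k$ objectives with the $C^k$ topology.
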